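# Empirical likelihood for regression errors: efficiency, and the smoothness that auxiliary information replaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the error distribution function in nonparametric regression when the errors are independent of the covariates and satisfy known constraints $E[g(\varepsilon)]=0$. The regression function is $s$-Hölder on $[0,1]^d$, and the design density is bounded above and away from zero. Our estimator applies empirical likelihood after a deconvolution of the residuals. Under the assumptions that Kiwitt, Nagel and Neumeyer (2005) make for this model, it has no asymptotic bias, and its limiting covariance never exceeds that of their estimator or of the residual empirical distribution function.

For positive smooth error densities with all moments and finite Fisher information of all orders, we show that locally uniform root-$n$ estimation is possible if and only if $s\ge d/(2r+2)$. Here $r$ is an explicit rank determined by $g$ and the error law, and it equals $k$ when the first $k$ moments are known. Above this threshold, and for $s\ne d/4,d/6,\dots$, the estimator tuned to $s$ is locally asymptotically minimax. The optimal covariance is a step function of $s$.

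Short title: Auxiliary information and regression errors

AMS Classification: 62G08, 62G05, 62G20

Keywords and Phrases: cumulants, empirical likelihood, error distribution, local asymptotic minimax, nonparametric regression

## 1 Introduction

Consider the regression model
$$Y_i=m(X_i)+\varepsilon_i\qquad(i=1,\dots,n)\tag{1.1}$$
with covariates in $[0,1]^d$ and centered i.i.d. errors that are independent of the covariates. The error distribution function $F$, with density $f$, is needed for prediction intervals and model checks. It is usually estimated by the empirical distribution function $\hat F_n$ of the residuals. Akritas and Van Keilegom (2001) proved weak convergence for $d=1$. Several covariates were treated by Neumeyer and Van Keilegom (2010) and, for $m$ of Hölder smoothness $s>3d/2$, by Müller, Schick and Wefelmeyer (2009). In model (1.1) the influence function of $\hat F_n(y)$ is
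$$I\{\varepsilon\le y\}-F(y)+f(y)\varepsilon.\tag{1.2}$$

Suppose now that $E[g(\varepsilon)]=0$ for a known vector function $g$, which may express known moments or quantiles. If the errors were observed, the empirical likelihood weights of Owen (1988) would reduce the asymptotic variance [Qin and Lawless (1994), Zhang (1997)]. Kiwitt, Nagel and Neumeyer (2005), henceforth KNN, applied these weights to residuals for $d=1$ and $s=2$. Their main result, Theorem 3.3, gives a bias of the order of the squared bandwidth and the influence function
$$I\{\varepsilon\le y\}-F(y)+f(y)\varepsilon-U(y)^T\Sigma^{-1}\big(g(\varepsilon)-E[g'(\varepsilon)]\varepsilon\big),\tag{1.3}$$
where $U(y)=E[g(\varepsilon)I\{\varepsilon\le y\}]$ and $\Sigma=E[g(\varepsilon)g(\varepsilon)^T]$. Their Theorem 3.7 is the analogue for a known quantile. As they point out, (1.3) does not always improve on (1.2).

The method was carried over to densities by Muhsal and Neumeyer (2010) and to conditional distributions by Kiwitt and Neumeyer (2012). Peng and Schick (2018) give a general theory for estimated and irregular constraints, with applications to residuals. As far as we know, this literature has not used the constraints to weaken the smoothness required of $m$.

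For the error variance the critical smoothness is $d/4$. See Wang, Brown, Cai and Levine (2008) and Cai, Levine and Wang (2009) for fixed designs. For random designs see Shen, Gao, Witten and Han (2020), Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026). Below $d/4$ the rough part of $m$ is confounded with the noise. Knowledge about the noise should help to separate the two, and we determine how far it does.

We construct an empirical likelihood estimator $F_n^*$ and prove the following.

1. Under the assumptions of either theorem of KNN, $\sqrt n(F_n^*-F)$ has a centered Gaussian limit whose covariance is at most those of (1.2) and (1.3). The limit theorem extends to every $s>0$ and $d\ge1$ under moment, smoothness and rank conditions on the errors. The design density need only be bounded above and away from zero (Theorem 3.3, Corollary 3.4).

2. For smooth error laws, in the sense of assumption (R) below, locally uniform root-$n$ estimation of $F$ is possible exactly when
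$$s\ge\frac d{2r+2}.$$
Here $r$ is the largest integer for which the first $r$ derivatives of $t\mapsto E[g(\varepsilon+t)]$ at zero are linearly independent, centeredness being counted among the constraints (Theorem 4.3). Centeredness alone gives $d/4$, and a known variance gives $d/6$. For any $s$ and $d$, finitely many known moments suffice.

3. For such laws, above the threshold and for $s\ne d/4,d/6,\dots$, the estimator $F_n^*$ is locally asymptotically minimax. The optimal covariance is constant between consecutive points $d/4,d/6,\dots$ and can jump at them (Theorem 4.1, Corollary 4.2).

After sample splitting, the residuals follow $F$ convolved with the law of the regression estimation error. Only finitely many cumulants of that law matter at the root-$n$ scale. We estimate them and undo the convolution.

Several ingredients are borrowed. Evdokimov and Zeleneev (2023), building on small-error expansions such as Chesher's (1991), correct differentiable moment conditions for measurement error by treating its moments as parameters. We follow their idea, with finite differences so that quantile constraints are allowed. Products of undersmoothed fits from separate subsamples are used by Newey and Robins (2018) and McClean, Balakrishnan, Kennedy and Wasserman (2024). Here they estimate the highest cumulant without spending a constraint, which is what makes the threshold sharp. Our lower bound uses random plateaus as in Shen et al. (2020) and the higher order scores of Bhattacharyya (1946).

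We do not treat heteroscedastic errors, the choice of $s$ from the data, the optimal constant at $s=d/4,d/6,\dots$, or the rate below the threshold.

Section 2 lists the assumptions. Section 3 presents the estimator and its expansion, section 4 the optimality results, and section 5 examples. All proofs are in the appendices.

## 2 Model and assumptions

For $s>0$, let $\|m\|_s$ be the smallest number that bounds all partial derivatives of $m$ of order at most $\lceil s\rceil-1$, as well as the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. Put
$$p=\Big\lfloor\frac d{2s}\Big\rfloor+1,\qquad q=\max(1,p-1),\qquad \rho=n^{-s/(2s+d)}.\tag{2.1}$$
Thus $q=1$ for $s>d/4$, $q=2$ for $d/6<s\le d/4$, and so on.

**(M1)** The $X_i$ are i.i.d. with a density on $[0,1]^d$ that is bounded above and away from zero. The function $m$ may change with $n$, subject to $\|m\|_s\le L$ for a fixed $L$.

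**(M2)** The errors are i.i.d. copies of $\varepsilon\sim F$, independent of the design, and $E[\varepsilon^{2p}]<\infty$.

Because $m$ may change with $n$, the limit theorems are uniform over Hölder balls. The auxiliary information is as follows.

**(A)** The known function $g=(g_1,\dots,g_k)^T$ has $g_1(e)=e$ and $E[g(\varepsilon)]=0$. The matrix $\Sigma$ is finite and positive definite, and $E\|g(\varepsilon+t)-g(\varepsilon)\|^2\to0$ as $t\to0$.

Write $1_y=I\{\cdot\le y\}$ and $\mathcal F=\{g_1,\dots,g_k\}\cup\{1_y:y\in\mathbb R\}$. Let $a_j(\phi)$ denote the coefficient of $t^j/j!$ in the expansion of $E[\phi(\varepsilon+t)]$ at $t=0$.

**(G)** There are $\beta\in(d/(2s),p]$ and $C,t_0>0$ such that for all $\phi\in\mathcal F$ and $|t|\le t_0$,
$$\Big|E[\phi(\varepsilon+t)]-\sum_{j=0}^pa_j(\phi)\frac{t^j}{j!}\Big|\le C|t|^{1+\beta}.$$

Square integrable polynomials satisfy (G). Indicators satisfy it if $f$ has a finite Hölder norm of order $\beta$, and then $a_j(1_y)=(-1)^jf^{(j-1)}(y)$. The polynomials in (G) are uniformly bounded on $[-t_0,t_0]$. Hence the $a_j(\phi)$ are bounded over $\mathcal F$, and $F$ is Lipschitz. The definitions also give
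$$\rho^{p+1}\le\rho^{1+\beta}=o(n^{-1/2}),\qquad n^{-1/2}\le\rho^p.\tag{2.2}$$

Define the $k\times j$ matrix $A_j$ and the vector $\alpha_j(y)$ by
$$A_j=(a_1(g),\dots,a_j(g)),\qquad \alpha_j(y)=(a_1(1_y),\dots,a_j(1_y))^T.$$

**(S)** $A_q$ has rank $q$.

Since $a_1(g_1)=1$, condition (S) is automatic for $s>d/4$.

**Remark 2.1** The assumptions of Theorems 3.3 and 3.7 of KNN imply ours with $d=1$, $s=2$ and $p=q=1$. If the identity is not in the span of their constraints, append it. Otherwise change the basis. Their conditions (M3) and (G1) give (G), and their (G2), or continuity of $F$ for an indicator, gives the continuity in (A). Their bandwidth conditions force $\beta>1/3$, while we need $\beta>1/4$.

## 3 Main asymptotic results

The estimator is built in four steps. Split $\{1,\dots,n\}$ into sets $J_0,\dots,J_p$ of equal size. Discarding at most $p$ observations for this purpose does not affect the results.

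*Residuals.* Divide $[0,1]^d$ into cubes $Q$ of side $1/M$. For $x\in Q$, let $b(x)$ be the vector of monomials of total degree less than $s$, in the coordinates that map $Q$ onto the unit cube. Given a subsample $J$, call $Q$ usable if the smallest eigenvalue of
$$\Gamma_Q=\sum_{i\in J,\,X_i\in Q}b(X_i)b(X_i)^T$$
is at least one. Let $\hat m_{J,M}$ be the least squares fit in this basis on each usable cube, and zero on the other cubes. Let $\hat m_v$ be this estimator computed from the complement of $J_v$, with $M=\lceil n^{1/(2s+d)}\rceil$. Set $\hat\varepsilon_i=Y_i-\hat m_v(X_i)$ for $i\in J_v$.

*Deconvolution.* For $\lambda\in\mathbb R^p$, define $w_0(\lambda),\dots,w_p(\lambda)$ by
$$\sum_{l=0}^pw_l(\lambda)e^{l\rho t}=\exp\Big(-\sum_{j=1}^p\lambda_jt^j\Big)+O(t^{p+1}),\qquad t\to0.\tag{3.1}$$
This is a Vandermonde system. The $w_l(\lambda)$ sum to one and are fixed polynomials in $\lambda_1/\rho,\dots,\lambda_p/\rho^p$. For any function $\phi$ put
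$$\phi_\lambda(e)=\sum_{l=0}^pw_l(\lambda)\phi(e+l\rho).$$
The appropriate $\lambda$ is random and unobserved. Let $\mu_n$ be the average over $v$ of the laws of $(m-\hat m_v)(X)$, where the data are held fixed and $X$ has the design law $P_X$. Define $\lambda^*$ by
$$\int e^{tx}\mu_n(dx)=\exp\Big(\sum_{j=1}^p\lambda_j^*t^j\Big)+O(t^{p+1}).\tag{3.2}$$

*The highest cumulant.* This step is omitted if $p=1$. Let $\tilde m_v=\hat m_{J_v,M'}$ with $M'=\lfloor(n/\log^2n)^{1/d}\rfloor$. For $j=1,\dots,p$ put
$$\hat\nu_j=\frac1n\sum_{i=1}^n\hat\varepsilon_i^{\,j},\qquad
\tilde\nu_j=\frac1n\sum_{v=0}^p\sum_{i\in J_v}\binom pj^{-1}\sum_D\prod_{l\in D}\big(Y_i-\tilde m_l(X_i)\big),$$
where $D$ runs over the $j$-element subsets of $\{0,\dots,p\}\setminus\{v\}$. Let $\kappa(\nu)$ be the coefficient of $t^p$ in $\log(1+\sum_{j=1}^p\nu_jt^j/j!)$, and set
$$\hat\lambda_p=\kappa(\hat\nu)-\kappa(\tilde\nu).$$

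*Use of the constraints.* For $\theta\in\mathbb R^q$, let $\lambda(\theta)=\theta$ if $p=1$ and $\lambda(\theta)=(\theta^T,\hat\lambda_p)^T$ otherwise. Put
$$\bar g(\theta)=\frac1n\sum_{i=1}^ng_{\lambda(\theta)}(\hat\varepsilon_i),\qquad\hat\Sigma=\frac1n\sum_{i=1}^ng(\hat\varepsilon_i)g(\hat\varepsilon_i)^T.$$
Let $\hat\theta$ be a measurable minimizer of $\bar g(\theta)^T\hat\Sigma^{-1}\bar g(\theta)$ over $\|\theta\|\le1/\log n$, and let $\hat\lambda=\lambda(\hat\theta)$. Choose $\pi_i>0$ to maximize $\prod_i\pi_i$ subject to $\sum_i\pi_i=1$ and $\sum_i\pi_ig_{\hat\lambda}(\hat\varepsilon_i)=0$. The estimator is
$$F_n^*(y)=\sum_{i=1}^n\pi_i\sum_{l=0}^pw_l(\hat\lambda)I\{\hat\varepsilon_i+l\rho\le y\}.$$
It satisfies $\int g\,dF_n^*=0$. We show that $\hat\Sigma^{-1}$ and the weights exist with probability tending to one. When they do not, take $\hat\theta=0$ and $\pi_i=1/n$.

Two propositions describe the correction.

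**Proposition 3.1** *Under (M1), (M2) and (A), if $p\ge2$, then $\hat\lambda_p=\lambda_p^*+o_P(n^{-1/2})$.*

**Proposition 3.2** *Under (M1), (M2), (A) and (G), for every random sequence $\lambda=o_P(1)$ and uniformly in $\phi\in\mathcal F$,*
$$\frac1n\sum_{i=1}^n\phi_\lambda(\hat\varepsilon_i)=\frac1n\sum_{i=1}^n\phi(\varepsilon_i)-\sum_{j=1}^pa_j(\phi)(\lambda_j-\lambda_j^*)+o_P\big(n^{-1/2}+\|\lambda-\lambda^*\|\big).$$

Whenever $A_j$ has rank $j$, define
$$\Omega_j=(A_j^T\Sigma^{-1}A_j)^{-1},\qquad V_j(y)=\alpha_j(y)-A_j^T\Sigma^{-1}U(y),$$
$$c_j(y)=\Sigma^{-1}\{U(y)+A_j\Omega_jV_j(y)\},\qquad\psi_{j,y}=1_y-F(y)-c_j(y)^Tg.$$
Direct multiplication gives
$$A_j^Tc_j(y)=\alpha_j(y),\qquad E[g(\varepsilon)\psi_{j,y}(\varepsilon)]=-A_j\Omega_jV_j(y).\tag{3.3}$$
Let $G_j$ be the centered Gaussian process with the covariances of the variables $\psi_{j,y}(\varepsilon)$. Since $1_y-F(y)-U(y)^T\Sigma^{-1}g$ is orthogonal to $g$,
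$$\operatorname{Cov}(G_j(y),G_j(z))=F(y\wedge z)-F(y)F(z)-U(y)^T\Sigma^{-1}U(z)+V_j(y)^T\Omega_jV_j(z).\tag{3.4}$$
The first three terms are the covariance of the empirical likelihood estimator based on the true errors. The last is the cost of not knowing $m$.

**Theorem 3.3** *Let $s>0$ and $d\ge1$. Under (M1), (M2), (A), (G) and (S), uniformly in $y\in\mathbb R$,*
$$F_n^*(y)=F(y)+\frac1n\sum_{i=1}^n\psi_{q,y}(\varepsilon_i)+o_P(n^{-1/2}).$$
*The process $\sqrt n(F_n^*-F)$ converges weakly to $G_q$ in $\ell^\infty(\mathbb R)$.*

**Corollary 3.4** *Under the assumptions of Theorem 3.3 or 3.7 of KNN, with $g$ completed as in Remark 2.1, $\sqrt n(F_n^*-F)$ converges weakly to the centered process $G_1$. Let $G$ be the limit process, after subtraction of the bias, of their estimator or of $\hat F_n$. Then the covariance kernel of $G$ minus that of $G_1$ is positive semidefinite.*

**Remark 3.5** The $w_l$ may be negative, so $F_n^*$ need not be monotone. The distribution function $\min\{1,\sup_{z\le y}F_n^*(z)\}$ also satisfies the conclusions of Theorem 3.3; see appendix B.

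## 4 Optimality

The lower bounds use the following regularity conditions.

**(F$_j$)** $F$ has a positive, $j$ times continuously differentiable density, and $S_l=(-1)^lf^{(l)}/f\in L_2(F)$ for $l=1,\dots,j$.

**(R)** $F$ has all moments, and (F$_j$) holds for every $j$.

Normal, logistic and Gumbel laws satisfy (R). By Lemma C.1, (A) and (F$_j$) give $a_l(\phi)=E[\phi(\varepsilon)S_l(\varepsilon)]$ for $l\le j$, while (A) and (R) imply (G) for every $s$.

Let $\mathcal U$ be the space of infinitely differentiable, compactly supported functions $u$ with $\int u\,dF=0$ and $\int ug\,dF=0$. If $\|u\|_\infty<1$, then $dF^u=(1+u)\,dF$ defines an error law that satisfies the same constraints. Throughout this section the errors are i.i.d. and independent of the design, and the design law is fixed as in (M1). We also fix $m_0$ with $\|m_0\|_s<\infty$.

Let $\delta>0$, and let $T$ be $\mathbb R$ or a nonempty finite subset of it. Let $\ell\ge0$ be bounded, continuous and nondecreasing on $[0,\infty)$. The local asymptotic risk of a sequence of estimators $\tilde F_n$ with right-continuous paths is
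$$\mathcal R(\tilde F)=\sup_{\mathcal I}\liminf_{n\to\infty}\max_{u\in\mathcal I}\sup_{\|m-m_0\|_s\le\delta}E_{m,F^{u/\sqrt n}}\Big[\ell\Big(\sqrt n\sup_{y\in T}\big|\tilde F_n(y)-F^{u/\sqrt n}(y)\big|\Big)\Big],$$
where $\mathcal I$ runs over the finite subsets of $\mathcal U$.

**Theorem 4.1** *Assume (A) and (F$_j$), where $j=1$ or $2\le j<d/(2s)$.*

*(i) If $A_j$ has rank $j$, every estimator satisfies $\mathcal R(\tilde F)\ge E[\ell(\sup_T|G_j|)]$.*

*(ii) If $A_j$ has rank less than $j$, there is a point $y_0$ such that every estimator satisfies $\mathcal R(\tilde F)=\sup\ell$ whenever $y_0\in T$.*

**Corollary 4.2** *Under the assumptions of Theorem 3.3, $\mathcal R(F^*)=E[\ell(\sup_T|G_q|)]$. If also (F$_q$) holds and $d/(2s)\notin\{2,3,\dots\}$, no estimator has smaller risk.*

Under (A) and (R), define the order of the auxiliary information by
$$r=\max\{j:\operatorname{rank}A_j=j\}\in\{1,\dots,k\}.$$
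Let $\mathcal N_\delta$ consist of the pairs $(m,F^u)$ with $\|m-m_0\|_s\le\delta$, $u\in\mathcal U$ and $\max_{0\le l\le r+2}\|u^{(l)}\|_\infty\le\delta$. This neighbourhood does not shrink with $n$.

**Theorem 4.3** *Assume (A) and (R).*

*(i) If $s\ge d/(2r+2)$, there is an estimator $\tilde F_n$ such that for all sufficiently small $\delta$,*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{\mathcal N_\delta}P_{m,F^u}\big(\sqrt n\|\tilde F_n-F^u\|_\infty>C\big)=0.$$

*(ii) If $s<d/(2r+2)$, then for every estimator, every $\delta\in(0,1)$ and every $C$,*
$$\lim_{n\to\infty}\sup_{\mathcal N_\delta}P_{m,F^u}\big(\sqrt n\|\tilde F_n-F^u\|_\infty>C\big)=1.$$

## 5 Discussion of the asymptotic results

Write $\sigma^2=E[\varepsilon^2]$. We begin with the setting of KNN and then turn to rougher regression functions.

**Example 5.1** Suppose both estimators use the same $g$, with $g_1(e)=e$. Then (1.3) equals
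$$1_y(\varepsilon)-F(y)-U(y)^T\Sigma^{-1}g(\varepsilon)-V_1(y)\varepsilon.$$
The cost of not knowing $m$ is therefore $\sigma^2V_1(y)^2$ for the estimator of KNN and $\Omega_1V_1(y)^2$ for $F_n^*$.

For a known variance, $\Omega_1=\sigma^2-(E[\varepsilon^3])^2/\operatorname{Var}(\varepsilon^2)$. For the Gumbel errors of their Example 5.3 this is about $0.70\,\sigma^2$.

For a known zero median take $g(e)=(e,1-2\cdot1_0(e))^T$. The $t_3$ errors of their Example 5.5 have $\sigma^2=3$, $E|\varepsilon|=2\sqrt3/\pi$ and $a_1(g_2)=4/(\pi\sqrt3)$. This gives $\Omega_1=(1-4/\pi^2)\sigma^2\approx0.59\,\sigma^2$.

**Example 5.2** Assume (R), and let the first $k$ moments be known. Then $A_k$ is triangular with diagonal $1!,\dots,k!$, so $r=k$. For a Lipschitz regression function, root-$n$ estimation is possible exactly up to dimension $2k+2$.

For $k=2$ the optimal limit is $G_1$ when $s>d/4$ and $G_2$ when $d/6<s<d/4$. Both $c_1(y)$ and $c_2(y)$ have first component $-f(y)$. With $U_2(y)=E[(\varepsilon^2-\sigma^2)I\{\varepsilon\le y\}]$, their second components are $\{U_2(y)+E[\varepsilon^3]f(y)\}/\operatorname{Var}(\varepsilon^2)$ and $f'(y)/2$. Formula (B.7) below gives
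$$\operatorname{Var}G_2(y)-\operatorname{Var}G_1(y)=\frac{\big\{U_2(y)+E[\varepsilon^3]f(y)-\frac12\operatorname{Var}(\varepsilon^2)f'(y)\big\}^2}{\operatorname{Var}(\varepsilon^2)}.$$
For standard logistic errors this is positive for large $y$, since $U_2(y)\sim-y^2e^{-y}$ and $f'(y)\sim-e^{-y}$. So the root-$n$ rate survives below $d/4$, but the optimal variance jumps.

For normal errors and any $k$, the scores $S_1,\dots,S_k$ lie in the span of $g$. Hence $V_q=0$ for $q\le k$, and not knowing $m$ costs nothing for any $s>d/(2k+2)$.

**Example 5.3** Assume (R), and let $F(y_1),\dots,F(y_{k-1})$ be known. Then
$$\operatorname{rank}A_j=1+\operatorname{rank}\big(f^{(l)}(y_i)\big)_{1\le i<k,\ 1\le l<j}.$$
One known quantile lowers the threshold from $d/4$ to $d/6$ exactly when $f'(y_1)\ne0$. For normal errors a known quartile does so, and a known median does not. If $f$ is symmetric and all components of $g$ are odd, then $a_2(g)=0$, and the threshold stays at $d/4$ however large $k$ is.

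## A Appendix: Auxiliary results

The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$ or $m$. We assume (M1), (M2) and (A).

Let $|J|\ge n/(p+1)$ and $K=nM^{-d}\ge1$. Let $N_Q$ count the design points of $J$ in $Q$. Let $m_Q$ be the remainder of the Taylor expansion of $m$ of degree $\lceil s\rceil-1$ at the centre of $Q$, so that $|m_Q|\le CM^{-s}$ on $Q$. On a usable cube,
$$\hat m_{J,M}(x)-m(x)=b(x)^T\Gamma_Q^{-1}\sum_{i\in J,\,X_i\in Q}b(X_i)\{\varepsilon_i+m_Q(X_i)\}-m_Q(x).\tag{A.1}$$
By (M1), $E[N_Q]$ and all eigenvalues of $E[\Gamma_Q]$ are of exact order $K$. The entries of $\Gamma_Q$, one of which is $N_Q$, are sums of independent bounded variables with total variance $O(K)$. Bernstein's inequality gives
$$P\big(\lambda_{\min}(\Gamma_Q)<\max(1,cK)\ \text{ or }\ N_Q>CK\big)\le Ce^{-cK}.\tag{A.2}$$

**Lemma A.1** *Let $K\ge\log^2n$, $\gamma\ge2$ and $E|\varepsilon|^\gamma<\infty$. For every cube $Q$,*
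$$E\sup_Q|\hat m_{J,M}-m|^\gamma\le C(M^{-s}+K^{-1/2})^\gamma,\qquad\sup_Q|E\hat m_{J,M}-m|\le CM^{-s}.$$

**Proof.** Condition on the design. Outside the event in (A.2), the terms of (A.1) that involve $m_Q$ are $O(M^{-s})$. The remaining term is centered and bounded on $Q$ by $CK^{-1}\|\sum b(X_i)\varepsilon_i\|$. This bound has $L_\gamma$ norm $O(K^{-1/2})$ by the Marcinkiewicz–Zygmund inequality.

On the event in (A.2), either $\|\Gamma_Q^{-1}\|\le1$ or the fit is zero. The conditional $L_\gamma$ norm of the supremum is then $O(n)$. The event has probability smaller than every power of $n^{-1}$, so its contribution is negligible. □

Put $\Delta_v=m-\hat m_v$ and $\delta_v=\|\Delta_v\|_\infty+p\rho$. For these fits, $K$ has order $\rho^{-2}$ and there are $O(n\rho^2)$ cubes. Lemma A.1 gives $E\|\Delta_v\|_\infty^{2p}\le Cn\rho^{2p+2}$, which tends to zero because $p>d/(2s)$. Consequently
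$$\delta_v=o_P(1),\qquad\int|x|^{2p}\mu_n(dx)=O_P(\rho^{2p}),\qquad\lambda_j^*=O_P(\rho^j),\qquad w_l(\lambda^*)=O_P(1).\tag{A.3}$$

**Lemma A.2** *Suppose that $Z(x)$ and $Z'(x)$ depend only on the observations in the cube of side $1/M$ that contains $x$. Then*
$$\iint|\operatorname{Cov}(Z(x),Z'(x'))|\,P_X(dx)P_X(dx')\le CM^{-d}\sup_x\operatorname{sd}Z(x)\,\sup_x\operatorname{sd}Z'(x).$$

**Proof.** Pairs $(x,x')$ in a common cube have total measure $O(M^{-d})$. It therefore suffices to bound the correlation by $CM^{-d}$ for distinct cubes $Q,Q'$. We may assume that both have probability at most $1/2$, since otherwise $M$ is bounded.

Let $O_i$ equal $(X_i,Y_i)$ if $X_i\in Q$, and a dummy value otherwise. Define $O_i'$ likewise for $Q'$. Take square integrable functions $\xi(O_1)$ and $\xi'(O_1')$, and subtract constants so that they vanish at the dummy value. Then $\xi\xi'=0$, so their covariance is $-E[\xi]E[\xi']$. Also $(E\xi)^2\le P_X(Q)E[\xi^2]$, which implies $(E\xi)^2\le2P_X(Q)\operatorname{Var}\xi$, and similarly for $\xi'$. The maximal correlation of $O_1$ and $O_1'$ is thus $O(M^{-d})$.

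For independent pairs $(O_i,O_i')$, the maximal correlation between $(O_i)_i$ and $(O_i')_i$ equals the largest maximal correlation of a single pair [Witsenhausen (1975)]. This proves the bound. □

**Lemma A.3** *Assume also (G), and put*
$$\Pi_\phi(t)=\sum_{j=1}^p\frac{a_j(\phi)}{j!}\int(x+t)^j\mu_n(dx).$$
*For $l=0,\dots,p$, uniformly in $\phi\in\mathcal F$,*

*(i)* $\ n^{-1}\sum_i\{\phi(\hat\varepsilon_i+l\rho)-\phi(\varepsilon_i)\}=\Pi_\phi(l\rho)+o_P(n^{-1/2})$,

*(ii)* $\ n^{-1}\sum_i\{\phi(\hat\varepsilon_i+l\rho)-\phi(\varepsilon_i)\}^2=o_P(1)$.

**Proof.** Given the data outside $J_v$, the variables
$$\phi(\varepsilon_i+\Delta_v(X_i)+l\rho)-\phi(\varepsilon_i),\qquad i\in J_v,$$
are i.i.d. For a component of $g$, their conditional second moment is $o_P(1)$ by (A) and (A.3). This proves (ii) for $g$. It also shows that their average differs from its conditional mean by $o_P(n^{-1/2})$.

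For $\phi=1_y$, the variables are bounded in absolute value by $I\{|\varepsilon_i-y|\le\delta_v\}$. So (ii) follows from the Glivenko–Cantelli theorem. As $y$ varies they form a class bounded by one, with $L_2$ norms below $\tau=C\delta_v^{1/2}$. Each is a difference of half-line indicators of two fixed real random variables. The $L_2$ bracketing numbers at scale $t\le1$ are therefore at most $Ct^{-4}$, whatever $\Delta_v$ is.

For a class bounded by one with $L_2$ norms below $\tau$, the expected supremum of the empirical process is at most
$$C\big\{\mathcal J(\tau)+\mathcal J(\tau)^2/(\tau^2\sqrt n)\big\},$$
where $\mathcal J$ is the bracketing integral [van der Vaart (1998), Lemma 19.36]. Here $\mathcal J(\tau)\le C\tau\sqrt{\log(1/\tau)}$ for small $\tau$, and $c\rho^{1/2}\le\tau=o_P(1)$. So these averages also differ from their conditional means by $o_P(n^{-1/2})$, uniformly in $y$.

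The average over $v$ of the conditional means is
$$\int E[\phi(\varepsilon+x+l\rho)]\,\mu_n(dx)-E[\phi(\varepsilon)].$$
On $\{\max_v\delta_v\le t_0\}$, it differs from $\Pi_\phi(l\rho)$ by at most $C\int|x+l\rho|^{1+\beta}\mu_n(dx)$. Since $1+\beta\le2p$, this is $O_P(\rho^{1+\beta})=o_P(n^{-1/2})$ by (A.3) and (2.2). □

## B Appendix: Proofs of main results

### Proof of Proposition 3.1

Let $\nu(H)$ denote the first $p$ moments of a law $H$. Put
$$W_n=\Big(\frac1n\sum_i\varepsilon_i^j-E[\varepsilon^j]\Big)_{j\le p}=O_P(n^{-1/2}).$$
Given the data outside $J_v$, the variables $\hat\varepsilon_i^{\,j}-\varepsilon_i^j$, $i\in J_v$, are i.i.d. with second moment $o_P(1)$, by (M2) and (A.3). Hence
$$\hat\nu=\nu(F*\mu_n)+W_n+o_P(n^{-1/2}).\tag{B.1}$$

Put $B=m-E\tilde m_0$ and $Z_l=E\tilde m_0-\tilde m_l$, so that
$$Y_i-\tilde m_l(X_i)=\varepsilon_i+B(X_i)+Z_l(X_i).$$
The function $B$ is deterministic. The random functions $Z_0,\dots,Z_p$ are i.i.d. and centered. Denote their covariance function by $R(x,x')$. Lemmas A.1 and A.2 give
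$$\|B\|_\infty\le C\Big(\frac{\log^2n}n\Big)^{s/d},\quad\sup_xE|Z_0(x)|^{2p}\le\frac C{(\log n)^{2p}},\quad\iint|R|\,dP_XdP_X\le\frac Cn.\tag{B.2}$$
For a nonempty set $D'$ and a bounded deterministic function $\omega$, independence gives
$$E\Big(\int\omega\prod_{l\in D'}Z_l\,dP_X\Big)^2\le\|\omega\|_\infty^2\|R\|_\infty^{|D'|-1}\iint|R|\,dP_XdP_X.\tag{B.3}$$

Fix $v$ and $D$ in the definition of $\tilde\nu_j$. Given the data outside $J_v$, the variables
$$\prod_{l\in D}\{\varepsilon_i+B(X_i)+Z_l(X_i)\}-\varepsilon_i^j,\qquad i\in J_v,$$
are i.i.d. Their unconditional second moment tends to zero, by (B.2) and Hölder's inequality. Their average is therefore within $o_P(n^{-1/2})$ of the conditional mean
$$\sum_{D'\subset D}\int E\big[(\varepsilon+B(x))^{j-|D'|}\big]\prod_{l\in D'}Z_l(x)\,P_X(dx)-E[\varepsilon^j].$$
By (B.3), the terms with $|D'|\ge2$ are $o_P(n^{-1/2})$. In the terms with $|D'|=1$, we may replace $B$ by zero at the same cost.

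Now average over $v$ and $D$. Each index $l$ occurs equally often, so
$$\tilde\nu=\nu(F*\mu_B)+W_n+\bar Z\dot\nu+o_P(n^{-1/2}).\tag{B.4}$$
Here $\mu_B$ is the law of $B(X)$, $\dot\nu=(jE[\varepsilon^{j-1}])_{j\le p}$, and
$$\bar Z=\frac1{p+1}\sum_{l=0}^p\int Z_l\,dP_X=O_P(n^{-1/2}).$$

The function $\kappa$ is a polynomial, and $\kappa(\nu(H))$ is the $p$th cumulant of $H$ divided by $p!$. It is additive under convolution. Since $p\ge2$, it is invariant under translation, so $\nabla\kappa(\nu(F))^T\dot\nu=0$.

Expand $\kappa$ at the first terms of (B.1) and (B.4), both of which tend to $\nu(F)$. The contributions of $W_n$ cancel and that of $\bar Z$ vanishes, up to $o_P(n^{-1/2})$. This leaves
$$\hat\lambda_p=\lambda_p^*-\kappa(\nu(\mu_B))+o_P(n^{-1/2}).$$
Finally, $|\kappa(\nu(\mu_B))|\le C\|B\|_\infty^p=o(n^{-1/2})$, because $ps/d>1/2$. □

### Proof of Proposition 3.2

The product of (3.1) at $\lambda^*$ and (3.2) is $1+O(t^{p+1})$. Thus
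$$\sum_lw_l(\lambda^*)\int(x+l\rho)^j\mu_n(dx)=0\qquad(j=1,\dots,p),$$
and so $\sum_lw_l(\lambda^*)\Pi_\phi(l\rho)=0$. Lemma A.3(i) and $w_l(\lambda^*)=O_P(1)$ prove the assertion for $\lambda=\lambda^*$.

Consider the polynomial of degree at most $p$ whose value at $l\rho$ is $n^{-1}\sum_i\phi(\hat\varepsilon_i+l\rho)$, for $l=0,\dots,p$. Let $\hat a_j(\phi)$ be its $j$th derivative at zero. Lemma A.3(i), (2.2) and (A.3) give, for $1\le j\le p$ and uniformly in $\phi$,
$$\hat a_j(\phi)=\Pi_\phi^{(j)}(0)+o_P(\rho^{-j}n^{-1/2})=a_j(\phi)+o_P(1).\tag{B.5}$$
Let $\vartheta_j(\lambda)$ be the coefficient of $t^j$ in $\exp(-\sum_i\lambda_it^i)$. By (3.1),
$$\frac1n\sum_i\phi_\lambda(\hat\varepsilon_i)=\sum_{j=0}^p\vartheta_j(\lambda)\hat a_j(\phi).$$
We have $\vartheta_0=1$. For $j\ge1$, the polynomial $\vartheta_j(\lambda)+\lambda_j$ has no terms of degree less than two. Since $\lambda$ and $\lambda^*$ are $o_P(1)$,
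$$\vartheta_j(\lambda)-\vartheta_j(\lambda^*)=-(\lambda_j-\lambda_j^*)+o_P(\|\lambda-\lambda^*\|).$$
Together with (B.5), this proves the general case. □

### Proof of Theorem 3.3

Write $A=A_q$, $\Omega=\Omega_q$, $\theta^*=(\lambda_1^*,\dots,\lambda_q^*)^T$ and $\bar g_\varepsilon=n^{-1}\sum_ig(\varepsilon_i)$.

*Step 1: the estimator $\hat\theta$.* Lemma A.3(ii) gives $\hat\Sigma\to\Sigma$ in probability. By the two propositions, for any random $\theta=o_P(1)$,
$$\bar g(\theta)=\bar g_\varepsilon-A(\theta-\theta^*)+o_P(n^{-1/2}+\|\theta-\theta^*\|).\tag{B.6}$$
Put
$$\theta^\circ=\theta^*+\Omega A^T\Sigma^{-1}\bar g_\varepsilon,\qquad\bar g^\perp=\bar g_\varepsilon-A\Omega A^T\Sigma^{-1}\bar g_\varepsilon.$$
As $\theta^\circ=O_P(\rho)$, it is admissible in the minimization with probability tending to one. Also $\bar g(\theta^\circ)=\bar g^\perp+o_P(n^{-1/2})$. Hence $\bar g(\hat\theta)=O_P(n^{-1/2})$, and (B.6) with (S) gives $\hat\theta-\theta^*=O_P(n^{-1/2})$.

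Since $A^T\Sigma^{-1}\bar g^\perp=0$, the criterion at $\hat\theta$ minus the criterion at $\theta^\circ$ equals
$$(\hat\theta-\theta^\circ)^T\Omega^{-1}(\hat\theta-\theta^\circ)+o_P(n^{-1}).$$
This difference is nonpositive. Therefore $\hat\theta=\theta^\circ+o_P(n^{-1/2})$ and $\bar g(\hat\theta)=\bar g^\perp+o_P(n^{-1/2})$.

*Step 2: the weights.* We now have $\hat\lambda-\lambda^*=O_P(n^{-1/2})$. By (2.2) and (A.3), $\hat\lambda_j=O_P(\rho^j)$, so $w_l(\hat\lambda)=O_P(1)$. Since the $w_l$ sum to one, Lemma A.3(ii) yields
$$\sup_{\phi\in\mathcal F}\frac1n\sum_i\{\phi_{\hat\lambda}(\hat\varepsilon_i)-\phi(\varepsilon_i)\}^2=o_P(1).$$
Put $\hat g_i=g_{\hat\lambda}(\hat\varepsilon_i)$ and $H_i(y)=(1_y)_{\hat\lambda}(\hat\varepsilon_i)$. The following relations hold for the true errors, and the last display transfers them by the Cauchy–Schwarz inequality:
$$\max_i\|\hat g_i\|=o_P(\sqrt n),\qquad\frac1n\sum_i\hat g_i\hat g_i^T=\Sigma+o_P(1),\qquad\sup_y\Big\|\frac1n\sum_i\hat g_iH_i(y)-U(y)\Big\|=o_P(1).$$
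For each fixed $C_0$, uniformly on $\|\eta\|\le C_0n^{-1/2}$, it follows that
$$\frac1n\sum_i\log(1+\eta^T\hat g_i)=\eta^T\bar g^\perp-\tfrac12\eta^T\Sigma\eta+o_P(n^{-1}).$$
For large $C_0$ and $n$, this strictly concave function has an interior maximizer $\hat\eta$ with probability arbitrarily close to one. The expansion gives $\hat\eta=\Sigma^{-1}\bar g^\perp+o_P(n^{-1/2})$.

By the first order condition, the numbers $\pi_i=\{n(1+\hat\eta^T\hat g_i)\}^{-1}$ satisfy both constraints. They are optimal, because any feasible $\pi'$ has
$$\sum_i\log(\pi_i'/\pi_i)\le\sum_i(\pi_i'/\pi_i-1)=0.$$

*Step 3: the expansion.* Uniformly in $i$, $n\pi_i=1-\hat\eta^T\hat g_i(1+o_P(1))$. Hence, uniformly in $y$,
$$\begin{aligned}
F_n^*(y)&=\frac1n\sum_iH_i(y)-U(y)^T\hat\eta+o_P(n^{-1/2})\\
&=\frac1n\sum_i1_y(\varepsilon_i)-\alpha_q(y)^T\Omega A^T\Sigma^{-1}\bar g_\varepsilon-U(y)^T\Sigma^{-1}\bar g^\perp+o_P(n^{-1/2})\\
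&=\frac1n\sum_i1_y(\varepsilon_i)-c_q(y)^T\bar g_\varepsilon+o_P(n^{-1/2}).
\end{aligned}$$
The second line uses Propositions 3.1 and 3.2. The function $c_q$ is bounded and $\mathcal F$ is a Donsker class, so weak convergence follows by continuous mapping. □

### Proof of Corollary 3.4

Suppose that $A_j^Tc(y)=\alpha_j(y)$ for all $y$, and put $\psi_y=1_y-F(y)-c(y)^Tg$. By (3.3), $\psi_{j,y}$ is orthogonal to $(c(z)-c_j(z))^Tg$ for all $y,z$. Therefore
$$E[\psi_y(\varepsilon)\psi_z(\varepsilon)]=\operatorname{Cov}(G_j(y),G_j(z))+(c(y)-c_j(y))^T\Sigma(c(z)-c_j(z)).\tag{B.7}$$
The function (1.2) has this form with $j=1$, since $a_1(g_1)=1$ and $\alpha_1(y)=-f(y)$. The influence functions in both theorems of KNN differ from (1.2) by linear combinations of the functions $g_i-a_1(g_i)g_1$. The functional $a_1$ vanishes on these, so (B.7) applies to them too. □

### Proof of Remark 3.5

Extend $U$, $\alpha_q$ and $c_q$ by zero to $y=\pm\infty$. We first show that $c_q(y)-c_q(z)\to0$ uniformly as $|F(y)-F(z)|\to0$. For $U$ this follows from the Cauchy–Schwarz inequality.

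For small $t>0$, (G) approximates $a_j(1_y)$ within $O(t^{1+\beta-p})$ by a linear combination of the increments $F(y\pm lt)-F(y)$, $l\le p$. Either sign may be used, and the coefficients are $O(t^{-p})$ and independent of $y$. Since $1+\beta>p$, the function $y\mapsto a_j(1_y)$ is uniformly continuous on $\mathbb R$. This handles $|y-z|<pt$. If $|y-z|\ge pt$, use at each finite endpoint the increments that point into the interval between $z$ and $y$. These are at most $|F(y)-F(z)|$. Letting first this quantity and then $t$ tend to zero proves the claim.

By Theorem 3.3, $\sqrt n(F_n^*-F)$ is thus asymptotically equicontinuous for the semimetric $|F(y)-F(z)|$. If $z\le y\le\infty$ and $F_n^*(z)>F_n^*(y)$, then $F(y)-F(z)\le2\|F_n^*-F\|_\infty=o_P(1)$. Equicontinuity gives $F_n^*(z)-F_n^*(y)=o_P(n^{-1/2})$ uniformly over such pairs. So the running maximum and the truncation at one change $F_n^*$ by $o_P(n^{-1/2})$. □

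## C Appendix: Proofs of the optimality results

Write $S=(S_1,\dots,S_j)^T$ and $S_0=1$. Expectations of functions on $\mathbb R$ are taken under $F$.

**Lemma C.1** *Under (A) and (F$_j$), $E[S_l]=0$ and $a_l(\phi)=E[\phi S_l]$ for $1\le l\le j$ and $\phi\in\mathcal F$. For all small $|t|$,*
$$\Big|E[\phi(\varepsilon+t)]-\sum_{l<j}a_l(\phi)\frac{t^l}{l!}\Big|\le|t|^j\,\|S_j\|_{L_2(F)}\sup_{|t'|\le|t|}\big(E[\phi^2(\varepsilon+t')]\big)^{1/2}.$$

**Proof.** Insert Taylor's formula for $f(e-t)$ into $\int\phi(e)f(e-t)\,de$. This gives
$$E[\phi(\varepsilon+t)]=\sum_{l<j}E[\phi S_l]\frac{t^l}{l!}+\frac{t^j}{(j-1)!}\int_0^1(1-x)^{j-1}E[\phi(\varepsilon+xt)S_j(\varepsilon)]\,dx.$$
The Cauchy–Schwarz inequality justifies the use of Fubini's theorem and gives the stated bound. By (A) and continuity of $F$, the last expectation tends to $E[\phi S_j]$ as $t\to0$. This identifies the coefficients. The choice $\phi=1$ gives $E[S_l]=0$. □

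**Lemma C.2** *Under the assumptions of Theorem 4.1, for each $\theta\in\mathbb R^j$ there is a sequence of priors on $m$ under which $\|m-m_0\|_s\to0$ in probability, with the following property. Let $P_{n,u,\theta}$ be the law of the data when $m$ is drawn from this prior and the errors have law $F^{u/\sqrt n}$, $u\in\mathcal U$. Put $h=u+\theta^TS$. Then, under the joint law of $m$, the design and the errors for $(u,\theta)=(0,0)$,*
$$\log\frac{dP_{n,u,\theta}}{dP_{n,0,0}}=\frac1{\sqrt n}\sum_ih(\varepsilon_i)-\frac12E[h^2]+o_P(1).\tag{C.1}$$

**Proof.** For $j=1$ take $m=m_0+\theta/\sqrt n$. Since $f$ has finite Fisher information, the densities $(1+tu(e-t\theta))f(e-t\theta)$ are differentiable in quadratic mean at $t=0$, with score $h$. This implies (C.1) [van der Vaart (1998), Theorem 7.2]. From now on let $2\le j<d/(2s)$.

*The prior.* Choose $\gamma>0$ with $(1+\gamma)s/d<1/(2j)$, and put
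$$M=\lceil n^{(1+\gamma)/d}\rceil,\qquad\tau=n^{-1/(2j)}\log n.$$
For each cube $Q$ of side $1/M$, choose a smooth function $\chi_Q$ with values in $[0,1]$ and support in the interior of $Q$. Let it equal one at the points of $Q$ at distance at least $1/(M\log n)$ from the boundary, and let its derivatives of order $l$ be $O((M\log n)^l)$. Set
$$m=m_0+\tau\sum_QZ_Q\chi_Q,$$
where the $Z_Q$ are independent with density
$$\omega_{n,\theta}=\omega+n^{-1/2}\sum_{l=1}^j\theta_l(-\tau)^{-l}\omega^{(l)}$$
and $\omega$ is the logistic density.

We have $|\omega^{(l)}|\le C\omega$ and, for large $n$, $n^{-1/2}\tau^{-l}\le(\log n)^{-j}$. Hence $\omega_{n,\theta}$ is a density for large $n$, and $\zeta=\omega_{n,\theta}/\omega-1$ tends to zero uniformly. In particular $\max_Q|Z_Q|=O_P(\log n)$. The supports of the $\chi_Q$ are disjoint, so
$$\|m-m_0\|_s\le C\tau(M\log n)^s\max_Q|Z_Q|=o_P(1).$$

*The design.* Fix an integer $N_0>1/\gamma$. The probability that some cube contains more than $N_0$ points is at most
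$$M^d(CnM^{-d})^{N_0+1}=O(n^{1-\gamma N_0})\to0.$$
We condition on a design for which this does not happen. Call a cube simple if it contains exactly one point and $\chi_Q=1$ at that point. The expected number of points outside simple cubes is at most $Cn(n^{-\gamma}+1/\log n)=o(n)$.

*One cube.* Given the design, the likelihood ratio is a product over the occupied cubes. Consider a cube with $N$ points, and let $\chi\in[0,1]^N$ list the values of $\chi_Q$ at these points. After subtraction of $m_0$, its responses form the vector $\mathbf Y=\boldsymbol\varepsilon+\tau Z_Q\chi$. Let $\mathbf f=f^{\otimes N}$, and define the uniformly bounded variable $W$ by
$$1+n^{-1/2}W=\prod_{X_i\in Q}\{1+n^{-1/2}u(\varepsilon_i)\}.$$
With expectations taken at $(u,\theta)=(0,0)$, the likelihood ratio of the cube is
$$\Lambda_Q=E\big[(1+n^{-1/2}W)(1+\zeta(Z_Q))\mid\mathbf Y\big].$$

Let $\partial_\chi$ be the derivative in direction $\chi$. Integration by parts gives, for $l\le j$ and almost every $\mathbf y$,
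$$(-\tau)^{-l}\int\mathbf f(\mathbf y-\tau z\chi)\,\omega^{(l)}(z)\,dz=\int\big((-\partial_\chi)^l\mathbf f\big)(\mathbf y-\tau z\chi)\,\omega(z)\,dz.$$
To justify this, note that $f,\dots,f^{(j)}$ are integrable. Hence the derivatives of order below $j$ are bounded, so the boundary terms vanish, and the right side exists almost everywhere by Fubini's theorem. It follows that
$$\xi_Q:=\sqrt n(\Lambda_Q-1)=E\Big[W(1+\zeta(Z_Q))+\sum_{l=1}^j\theta_l\frac{(-\partial_\chi)^l\mathbf f}{\mathbf f}(\boldsymbol\varepsilon)\,\Big|\,\mathbf Y\Big].$$
By Leibniz's rule, each quotient is a linear combination, with bounded coefficients, of boundedly many products $\prod_iS_{l_i}(\varepsilon_i)$. These products lie in $L_2$ by independence. Thus $E[\xi_Q]=0$ and $E[\xi_Q^2]\le C$.

For a simple cube with observation $i$,
$$\xi_Q=E[h(\varepsilon_i)\mid\varepsilon_i+\tau Z_Q]+O(\|\zeta\|_\infty).$$
For any bounded continuous $h_0$, the $L_2$ distance between this conditional expectation and $h(\varepsilon_i)$ is at most $\|h(\varepsilon_i)-h_0(\varepsilon_i+\tau Z_Q)\|_2$. This tends to $\|h-h_0\|_{L_2(F)}$, which can be made arbitrarily small. So $E[(\xi_Q-h(\varepsilon_i))^2]\to0$, uniformly over simple cubes.

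*Summation.* Put $\xi_Q^0=h(\varepsilon_i)$ for a simple cube, and $\xi_Q^0=0$ otherwise. Given the design, the differences $\xi_Q-\xi_Q^0$ are independent and centered, and their second moments sum to $o_P(n)$. Therefore
$$\frac1{\sqrt n}\sum_Q\xi_Q=\frac1{\sqrt n}\sum_ih(\varepsilon_i)+o_P(1),\qquad\frac1n\sum_Q\xi_Q^2=E[h^2]+o_P(1),\qquad\max_Q|\xi_Q|=o_P(\sqrt n).$$
Expanding $\sum_Q\log(1+n^{-1/2}\xi_Q)$ proves (C.1). □

### Proof of Theorem 4.1

We use the local asymptotic minimax theorem in the following form [van der Vaart and Wellner (1996), Theorem 3.11.5]. Let laws $P_{n,h}$ be indexed by a linear space $\mathcal H$ of centered functions in $L_2(F)$, with log likelihood ratios as in (C.1). Let finite-dimensional parameters satisfy $\sqrt n\{\Psi_n(h)-\Psi_n(0)\}\to E[h\psi]$, where the components of $\psi$ lie in the closure of $\mathcal H$. Then every sequence of estimators $\hat\Psi_n$ satisfies
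$$\sup_{\mathcal I\subset\mathcal H\text{ finite}}\liminf_n\max_{h\in\mathcal I}E_h\big[\ell(\sqrt n\|\hat\Psi_n-\Psi_n(h)\|_\infty)\big]\ge E\big[\ell(\|N(0,E[\psi\psi^T])\|_\infty)\big].$$

The loss is bounded, and the priors of Lemma C.2 concentrate on $\|m-m_0\|_s\le\delta$. Any lower bound obtained for the mixtures $P_{n,u,\theta}$ is therefore a lower bound for $\mathcal R$. Also, smooth compactly supported functions are dense in $L_2(F)$, and the closed subspace $\{1,g_1,\dots,g_k\}^\perp$ has finite codimension. Hence $\mathcal U$ is dense in that subspace.

(i) Let $\mathcal H=\{u+\theta^TS:u\in\mathcal U,\ \theta\in\mathbb R^j\}$. Since $E[gh]=A_j\theta$, the function $h$ determines $(u,\theta)$. By Lemma C.1 and (3.3), $E[S\psi_{j,y}]=0$. Hence
$$\sqrt n\{F^{u/\sqrt n}(y)-F(y)\}=E[u1_y]=E[h\psi_{j,y}].$$
A function orthogonal to $\mathcal H$ has the form $c_0+c^Tg$ with $A_j^Tc=0$. By (3.3) it is orthogonal to $\psi_{j,y}$. So $\psi_{j,y}$ lies in the closure of $\mathcal H$.

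The minimax theorem now proves (i) for finite $T$. For $T=\mathbb R$, let finite sets increase to $\mathbb Q$. The process $G_j$ has continuous paths, because $F$ and $c_j$ are continuous, and monotone convergence completes the proof.

(ii) Choose $\theta\ne0$ with $A_j\theta=0$. Then $\theta^TS$ lies in the closure of $\mathcal U$. It is not zero, since the Fourier transform of $f\,\theta^TS$ is a nonzero polynomial times the characteristic function of $F$. So $E[1_{y_0}\theta^TS]\ne0$ for some $y_0$.

Choose $u\in\mathcal U$ such that $h=u+\theta^TS$ is nonzero and has arbitrarily small norm. Apply the minimax theorem to the line spanned by $h$ and the parameter $F(y_0)$. The normal law in the bound has variance $(E[u1_{y_0}])^2/E[h^2]$. This tends to infinity as $\|h\|_{L_2(F)}\to0$, so $\mathcal R(\tilde F)=\sup\ell$. □

### Proof of Corollary 4.2

Fix $u\in\mathcal U$ and any sequence $m_n$ with $\|m_n-m_0\|_s\le\delta$. The likelihood ratio of $(m_n,F^{u/\sqrt n})$ to $(m_n,F)$ is $\prod_i(1+n^{-1/2}u(\varepsilon_i))$. The two sequences are contiguous, so the expansion of Theorem 3.3 holds under both.

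By Le Cam's third lemma, the limit process is shifted by $E[u\psi_{q,y}]=E[u1_y]$. This equals $\sqrt n\{F^{u/\sqrt n}(y)-F(y)\}$. Thus $\sqrt n(F_n^*-F^{u/\sqrt n})$ converges weakly to $G_q$ along every such sequence, which gives the risk. The second assertion is Theorem 4.1(i) with $j=q$. □

### Proof of Theorem 4.3

(ii) Apply Theorem 4.1(ii) with $j=r+1$, $T=\mathbb R$ and a loss that vanishes on $[0,C]$ and has supremum one. For each finite $\mathcal I$, all the alternatives involved lie in $\mathcal N_\delta$ for large $n$.

(i) Hölder classes are nested, so it suffices to treat $s=d/(2r+2)$. We use the construction of section 3 with $p=r+1$ and $q=r$ in place of the values in (2.1), and with a modified fit $\tilde m_v$. For the rate it is enough to replace $\hat\Sigma$ by the identity and to take $\pi_i=1/n$. Now
$$\rho^{p+1}=n^{-ps/d}=n^{-1/2}.$$
It suffices to prove that the estimation error is $O_P(n^{-1/2})$ along an arbitrary sequence in $\mathcal N_\delta$.

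*Uniform constants.* For $\delta\le1/2$, the density $f^u=(1+u)f$ lies between $f/2$ and $3f/2$. So absolute moments and the modulus of continuity in (A) grow by a factor of at most $3/2$. By Leibniz's rule,
$$\big\|\{(f^u)^{(l)}-f^{(l)}\}/f\big\|_{L_2(F)}\le C\delta\qquad(l\le p+1).$$
Lemma C.1 then gives (G) for $F^u$, with $\beta=p$ and common constants. It also shows that the matrix $A_r$ of $F^u$ is within $C\delta$ of that of $F$. For small $\delta$, its smallest singular value is bounded away from zero.

The bounds in appendix A depend on the error law only through these moments, this modulus and the constants in (G). They therefore hold along the sequence. Lemma A.1 with $\gamma=2p+2$ gives $E\|\Delta_v\|_\infty^{2p+2}\le Cn\rho^{2p+4}\to0$, so (A.3) remains valid.

Lemma A.3(i) now holds with remainder $O_P(\rho^{p+1})=O_P(n^{-1/2})$. The first remainder in (B.5) becomes $O_P(\rho^{-p}n^{-1/2})=O_P(\rho)$, which still tends to zero. Thus Proposition 3.2 holds with remainder
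$$O_P(n^{-1/2})+o_P(\|\lambda-\lambda^*\|).\tag{C.2}$$

*The modified fit.* Let $M_0$ be the largest power of two with $M_0^d\le n$. Put $M_i=2^{-i}M_0$ and $K_i=nM_i^{-d}$ for $0\le i\le\log_2M_0$, so that $K_i$ has order $2^{id}$. At each $x$, select the smallest $i$ for which the cube of side $1/M_i$ containing $x$ is usable for $J_v$. If there is none, select the last level. Let $\tilde m_v(x)=\hat m_{J_v,M_i}(x)$ at the selected level.

Write $\tilde m_v-m=\sum_iE_i$, where $E_i(x)$ is the error if level $i$ is selected at $x$, and zero otherwise. The partitions are nested, so $E_i(x)$ depends only on the observations in the level-$i$ cube $Q$ containing $x$. The selection depends only on the design.

Level $i$ is selected with probability at most $Ce^{-cK_i}$. For $i\ge1$ this is (A.2) at level $i-1$, and for $i=0$ it holds because $K_0\le2^d$. By (A.1), the conditional mean of $E_i(x)$ given the design is at most $C(N_Q+1)M_i^{-s}$ in absolute value, and its conditional second moment is at most $C(N_Q+1)^2$. These bounds also hold for an unusable last level, where $M_i=1$. Since $E[(N_Q+1)^4]\le CK_i^4$, the Cauchy–Schwarz inequality gives, with a smaller $c$,
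$$|E[E_i(x)]|\le Cn^{-s/d}e^{-cK_i},\qquad E[E_i(x)^2]\le Ce^{-cK_i}.$$
Sum over $i$, and apply Lemma A.2 to each pair of levels, using the coarser partition. In place of (B.2) we obtain
$$\|B\|_\infty\le Cn^{-s/d},\qquad\|R\|_\infty\le C,\qquad\iint|R|\,dP_XdP_X\le\frac Cn\sum_{i\le i'}K_{i'}e^{-c(K_i+K_{i'})}\le\frac Cn.$$

*Conclusion.* The products in $\tilde\nu_j$ have bounded second moments, because the $Z_l$ are independent. By (B.3), every term with $D'\ne\emptyset$ in their conditional means is $O_P(n^{-1/2})$. Thus
$$\tilde\nu=\nu(F^u*\mu_B)+O_P(n^{-1/2}),\qquad\hat\nu=\nu(F^u*\mu_n)+O_P(n^{-1/2}),$$
the second relation following as (B.1) did. Since $\|B\|_\infty^p=O(n^{-1/2})$, additivity of cumulants gives $\hat\lambda_p-\lambda_p^*=O_P(n^{-1/2})$.

By (C.2), $\bar g(\theta^*)=O_P(n^{-1/2})$, and so $\bar g(\hat\theta)=O_P(n^{-1/2})$. A second use of (C.2), with the lower bound on the singular values, gives $\hat\theta-\theta^*=O_P(n^{-1/2})$. Finally, (C.2) for $\phi=1_y$ shows that the estimator is uniformly within $O_P(n^{-1/2})$ of the empirical distribution function of the true errors. That function is within $O_P(n^{-1/2})$ of $F^u$, whatever the error law. □

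## D References

M. Akritas and I. Van Keilegom (2001). *Non-parametric estimation of the residual distribution.* Scand. J. Statist. 28, 549–567.

P. M. Aronow and P. Lopatto (2026). *Nearly-minimax variance estimation under rough random design.* arXiv:2607.13170.

A. Bhattacharyya (1946). *On some analogues of the amount of information and their use in statistical estimation.* Sankhyā 8, 1–14.

T. T. Cai, M. Levine and L. Wang (2009). *Variance function estimation in multivariate nonparametric regression with fixed design.* J. Multivariate Anal. 100, 126–136.

A. Chesher (1991). *The effect of measurement error.* Biometrika 78, 451–462.

E. Dobriban, R. Mukherjee, J. M. Robins and Z. Wang (2026). *Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach.* arXiv:2609.08783.

K. S. Evdokimov and A. Zeleneev (2023). *Simple estimation of semiparametric models with measurement errors.* arXiv:2306.14311.

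S. Kiwitt, E.-R. Nagel and N. Neumeyer (2005). *Empirical likelihood estimators for the error distribution in nonparametric regression models.* Technical report, SFB 475, version of October 13, 2005.

S. Kiwitt and N. Neumeyer (2012). *Estimating the conditional error distribution in non-parametric regression.* Scand. J. Statist. 39, 259–281.

A. McClean, S. Balakrishnan, E. H. Kennedy and L. Wasserman (2024). *Double cross-fit doubly robust estimators: beyond series regression.* arXiv:2403.15175.

B. Muhsal and N. Neumeyer (2010). *A note on residual-based empirical likelihood kernel density estimation.* Electron. J. Statist. 4, 1386–1401.

U. U. Müller, A. Schick and W. Wefelmeyer (2009). *Estimating the error distribution function in nonparametric regression with multivariate covariates.* Statist. Probab. Lett. 79, 957–964.

N. Neumeyer and I. Van Keilegom (2010). *Estimating the error distribution in nonparametric multiple regression with applications to model testing.* J. Multivariate Anal. 101, 1067–1078.

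W. K. Newey and J. M. Robins (2018). *Cross-fitting and fast remainder rates for semiparametric estimation.* arXiv:1801.09138.

A. B. Owen (1988). *Empirical likelihood ratio confidence intervals for a single functional.* Biometrika 75, 237–249.

H. Peng and A. Schick (2018). *Maximum empirical likelihood estimation and related topics.* Electron. J. Statist. 12, 2962–2994.

J. Qin and J. Lawless (1994). *Empirical likelihood and general estimating equations.* Ann. Statist. 22, 300–325.

Y. Shen, C. Gao, D. Witten and F. Han (2020). *Optimal estimation of variance in nonparametric regression with random design.* Ann. Statist. 48, 3589–3618.

A. W. van der Vaart (1998). *Asymptotic Statistics.* Cambridge University Press, Cambridge.

A. W. van der Vaart and J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

L. Wang, L. D. Brown, T. T. Cai and M. Levine (2008). *Effect of mean on variance function estimation in nonparametric regression.* Ann. Statist. 36, 646–664.

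H. S. Witsenhausen (1975). *On sequences of pairs of dependent random variables.* SIAM J. Appl. Math. 28, 100–113.

B. Zhang (1997). *Estimating a distribution function in the presence of auxiliary information.* Metrika 46, 221–244.
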